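# Shape Bias and Collapse in Noisy Image Segmentation With Soft-Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimizer of the soft-Dice loss is known to be a particular threshold of the marginal probabilities. This paper determines what that threshold does to the shape of a structure under Gaussian boundary noise, after one round of training and after many rounds in which each output becomes the next target. For small noise, the rounds are shown to follow the gradient flow of the Cheeger ratio, that is, perimeter divided by volume. The main result holds for every bounded initial structure, every dimension $n\ge2$ and every noise level $a$: the $k$th generation lies within a vanishing distance of a ball of radius $a\sqrt k$, while the training Dice increases strictly to one. Finally, it is shown that correcting the volume does not prevent the loss of shape, and that adding cross-entropy drives surviving structures to a volume set by the loss weight.

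## 1. Introduction

Medical segmentation models are commonly trained with soft-Dice, cross-entropy or their sum [6], on labels whose boundaries are uncertain. Their outputs also return as training data, through pseudo-labeling and through automatic contours that are edited by hand. A bias that is small in one round of training may then accumulate.

Nordström, Hult, Maki and Löfman [1] showed that soft-Dice is minimized by thresholding the marginal probabilities at half the optimal Dice score. They also gave sharp bounds on the volume of the minimizer over all marginal functions. These bounds do not describe how a given structure is deformed. In [2], it was observed that optimal segmentations look more like balls as the noise increases, but no law for the deformation was derived.

In this paper such a law is found and followed to its end. Under noise of size $a$, the soft-Dice threshold is below $1/2$ by an amount of order $a$. This pushes the boundary outward by an amount of order $a^2$, which is also the order of the inward motion caused by curvature. For a ball of radius $R$ in dimension $n$, the two effects are $na^2/(2R)$ and $-(n-1)a^2/(2R)$. The dimension cancels, and $R^2$ gains approximately $a^2$ per round. It is proved that every structure, however rough or disconnected, ends up following this solution.

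**Contributions:** The shape bias of soft-Dice is identified as a step of the gradient flow of the Cheeger ratio, and convergence to this flow is proved with a rate. The long-term limit is determined for all initial structures at fixed noise. Finally, corresponding results are given for general thresholding rules and for the sum of soft-Dice and cross-entropy.

## 2. Related work

The half-score threshold appears for the $\mathrm F_1$ metric in [4], for Dice in [3] and for soft-Dice in [1]. Volume bias was studied in [1, 3, 5], and the noise model used here is from [2]. A closed form for the stationary points of soft-Dice plus cross-entropy is given in [7]. These works concern a single round of training. Degeneration under recursive training has been studied for generative models [8], and a curvature flow has been derived from adversarial training [22].

Repeated blurring and thresholding at $1/2$ is the scheme of Merriman, Bence and Osher [9]. It converges to mean curvature flow [10, 11], with a rate in the smooth regime [13], and a prescribed shift of the threshold produces a forcing term [12]. When the threshold depends on the set, the comparison principle is lost. For the volume-preserving scheme [14], convergence to weak solutions was proved in [15] assuming that the approximate perimeters converge. The soft-Dice threshold is itself an approximate perimeter, and its convergence is part of what is proved below.

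Convergence to balls is known for star-shaped flows with volume-dependent forcing [18], and convergence to unions of balls for a discrete volume-preserving flow [20]. Reaction–diffusion fronts that expand at constant speed can retain a nonspherical perturbation forever [21].

Several tools are borrowed. The use of positive definiteness to obtain a monotone quantity follows [16]. Alexandrov reflection is used as in [17, 18], and moving planes as in [19]. Fixed points are excluded by an identity of Pohozaev type. The expansions in Lemma 1 are standard.

## 3. Preliminaries

### 3.1. Notation

The domain is $\mathbb R^n$ with $n\ge2$, which models a target far from the image border. A *structure* is a bounded measurable set $E$ with volume $|E|>0$. Its indicator is $I_E$ and its perimeter is $P(E)$. The density of $N(0,a^2\mathrm{Id})$ is $G_a$, the standard normal distribution function is $\Phi$, and $B_r$ is the ball of radius $r$ about the origin.

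For a smooth structure, $d$ is the signed distance to the boundary, negative inside, and $\nu$ is the outer normal. The sum of the principal curvatures is $H$, so that $H=(n-1)/r$ for $B_r$. Functions on the boundary are extended by their value at a nearest boundary point. The notation $A=\{d<\varphi+O(\epsilon)\}$ means
$$\{d<\varphi-C\epsilon\}\subset A\subset\{d<\varphi+C\epsilon\}.$$

### 3.2. Dice and soft-Dice

**Definition 1.** For integrable $m,c:\mathbb R^n\to[0,1]$, Dice, soft-Dice and cross-entropy are
$$\mathrm D_m(c)=\frac{2\int cm}{\|c\|_1+\|m\|_1},\qquad \mathrm{SD}_m=1-\mathrm D_m,$$
$$\mathrm{CE}_m(c)=-\int\big[m\log c+(1-m)\log(1-c)\big].$$

**Definition 2.** The marginal function of a structure $E$ at noise level $a>0$ is $m_E=G_a*I_E$.

This is the mean of the noisy label $I_E(x+X(x))$ for any random displacement field with $X(x)\sim N(0,a^2\mathrm{Id})$ [2]. It satisfies $\|m_E\|_1=|E|$. It is analytic and nonconstant, so its level sets are null.

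Let $\theta_E$ be the unique positive zero of
$$F_E(\theta)=\int(m_E-\theta)_+-\theta|E|,\qquad\text{where}\qquad F_E'(\theta)=-|E|-|\{m_E>\theta\}|.\tag{1}$$
Every $c$ satisfies $\int c\,(m_E-\theta_E)\le\theta_E|E|$, which is the inequality $\mathrm D_{m_E}(c)\le2\theta_E$. Equality holds exactly for the indicator of $\{m_E>\theta_E\}$. This is Theorem 1 of [1] in the present setting.

### 3.3. Problem description

In one round, a structure is annotated with noise, a loss is minimized, and the resulting segmentation becomes the next structure. This gives *generations*
$$E_{k+1}=\{m_{E_k}>\theta_k\},\qquad k\ge0.\tag{2}$$
Cross-entropy corresponds to $\theta_k=1/2$. The *soft-Dice generations* have $\theta_k=\theta_{E_k}$, and their training score is $D_k=2\theta_k$.

The generations are said to *become round* if there are a point $x_*$ and radii $R_k$ such that $E_k=\{|x-x_*|<R_k(1+o(1))\}$.

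## 4. Main results

Four results are stated. Their proofs are collected in the Supplementary Material.

**Theorem 1.** *(a) For any smooth structure $E$, the minimizer of soft-Dice satisfies, as $a\to0$,*
$$\{m_E>\theta_E\}=\Big\{d<\frac{a^2}2\Big(\frac{P(E)}{|E|}-H\Big)+O(a^4)\Big\}.$$

*(b) Let $E(t)$, $0\le t\le T$, be a smooth family of smooth structures with outward normal velocity*
$$V=\frac12\Big(\frac{P(E(t))}{|E(t)|}-H\Big).\tag{3}$$
*Then, as $a\to0$ and uniformly for $ka^2\le T$, the soft-Dice generations started at $E(0)$ satisfy*
$$E_k=\{d_{E(ka^2)}<O(a^2)\}.$$

Theorem 1 identifies the quantity that training on noisy labels reduces. The first variation of the Cheeger ratio $P(E)/|E|$ under a normal velocity $W$ is $|E|^{-1}\int_{\partial E}(H-P(E)/|E|)W$. Hence (3) is its gradient flow, up to a change of time.

**Theorem 2.** *For any $a>0$ and any structure $E_0$, there is a point $x_*$ in the closed convex hull of $E_0$ such that the soft-Dice generations satisfy, as $k\to\infty$,*
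$$E_k=\Big\{|x-x_*|<a\sqrt k+O\big(k^{-1/(2n+2)}\big)\Big\}.$$
*Moreover, $D_k$ is strictly increasing and $1-D_k\sim n/\sqrt{2\pi k}$.*

Theorem 2 is the main result. No regularity, connectedness or smallness of the noise is assumed, and the error tends to zero without rescaling. Only the point $x_*$ depends on the original structure.

**Theorem 3.** *Let $E_0$ be any structure, and let the thresholds in (2) be arbitrary numbers in a compact subinterval of $(0,1)$. Then either some $E_k$ is empty or the generations become round.*

Since the thresholds in Theorem 3 may depend on the data in any way, the loss of shape is not specific to soft-Dice.

For the last result, let $\tau>0$ and $z<0$, and let $c_\tau(z)\in(0,1)$ solve $(1-2\Phi(z))\,c(1-c)=\tau(\Phi(z)-c)$. Put
$$\gamma(\tau)=\frac1{1+2\tau}\Big(1+\sqrt{2\pi}\int_{-\infty}^0c_\tau(z)\big(1-2\Phi(z)\big)\,dz\Big).\tag{4}$$
This function decreases strictly from $1$ to $0$. Define $v_n$ by $\gamma(2v_n)=(n-1)/n$.

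**Theorem 4.** *Let each generation be $\{c>1/2\}$, where $c$ minimizes $\mathrm{SD}_m+\eta\,\mathrm{CE}_m$ for the marginal function of the preceding generation.*

*(a) If $E_0=E$ is smooth, then as $a\to0$, uniformly in $\eta>0$,*
$$E_1=\Big\{d<\frac{a^2}2\Big(\gamma(2\eta|E|)\frac{P(E)}{|E|}-H\Big)+o(a^2)\Big\}.$$

*(b) For every $\varepsilon>0$ there is an $\eta_0=\eta_0(\varepsilon,n)>0$ with the following property. If $0<\eta a^n\le\eta_0$ and $|E_k|\ge\varepsilon a^n$ for all $k$, then the generations become round and*
$$\limsup_{k\to\infty}\big|\,\eta|E_k|-v_n\big|\le\varepsilon.$$

By Theorem 4, the compound loss stops the growth, but at a volume unrelated to the target. The proof shows that the volume condition holds for every initial ball of volume at least $\varepsilon a^n$.

## 5. Implications

In [1] it is shown that the soft-Dice segmentation is at least as large as the thresholded cross-entropy segmentation. By Theorem 1 and Lemma 1, their difference is a shell of thickness $a^2P(E)/(2|E|)+O(a^4)$ along the whole boundary. This thickness is a global quantity, so separate components interact. If a target in three dimensions consists of separated balls with radii $r_i$, then to leading order a ball of radius $r$ shrinks exactly when
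$$r<\frac23\,\frac{\sum_ir_i^3}{\sum_ir_i^2}.$$
Small lesions are thus eroded in the presence of large ones.

The training score gives no warning of the collapse. It improves in every round and tends to one, while the Dice score between $E_k$ and the true structure $E_0$ decays like $k^{-n/2}$.

Dice is invariant under linear changes of coordinates. For noise with a positive definite covariance $\Sigma$, the limit in Theorem 2 is therefore $\{(x-x_*)^{\mathsf T}(k\Sigma)^{-1}(x-x_*)<1\}$. This is the one-standard-deviation ellipsoid of the accumulated noise.

With cross-entropy alone, the marginal on the boundary of an enclosing ball is below $1/2$ by a fixed amount. The enclosing radius then drops by a fixed amount in each round, so the structure disappears.

The volume bias can be removed by choosing $\theta_k$ so that $|E_{k+1}|=|E_k|$. By (A10) below, the generations then stay in a fixed ball, on which their marginals are bounded away from $0$ and $1$. Theorem 3 applies, and they converge to a single ball.

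| Rule | Long-term outcome |
|---|---|
| Cross-entropy | Empty after finitely many rounds |
| Soft-Dice | Ball of radius $a\sqrt k$ |
| Volume-preserving threshold | Ball of the original volume |
| Soft-Dice $+\ \eta\,\cdot$ cross-entropy, as in Theorem 4(b) | Ball of volume close to $v_n/\eta$ |

Since $0\le c_\tau\le\Phi$, formula (4) gives $1\le(1+2\tau)\gamma(\tau)\le\sqrt2$, and hence $0.125\le v_3\le0.281$. With equal weights and cross-entropy averaged over the image, $1/\eta$ is the image volume. The preferred size in three dimensions is then between 12% and 29% of the image.

## 6. Conclusion

The effect of Gaussian boundary noise on the shape of soft-Dice minimizers has been determined. For small noise, one round of training is a descent step for the Cheeger ratio. At any fixed noise level, repeated rounds turn every structure into the same growing ball, up to translation. Correcting the volume or adding cross-entropy changes the final size but does not preserve the shape.

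**Limitations:** (1) As in [1], soft labels and an unconstrained function space are used. In addition, the noise is spatially uniform and the image border is ignored. (2) Theorem 1(b) applies only while the flow is smooth. Theorem 2 has no such restriction, but its constants depend on $E_0$ and $a$, and its exponent is not claimed to be sharp. (3) Theorem 4(b) assumes that the structure survives. (4) No experiments are reported.

## References

[1] M. Nordström, H. Hult, A. Maki, F. Löfman. Noisy image segmentation with soft-Dice. arXiv:2304.00801, 2023.

[2] M. Nordström, H. Hult, A. Maki. Marginal thresholding in noisy image segmentation. arXiv:2304.04116, 2023.

[3] M. Nordström, H. Hult, J. Söderberg, F. Löfman. On image segmentation with noisy labels: characterization and volume properties of the optimal solutions to Accuracy and Dice. *NeurIPS*, 2022.

[4] Z. Lipton, C. Elkan, B. Narayanaswamy. Optimal thresholding of classifiers to maximize F1 measure. *ECML PKDD*, 2014.

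[5] J. Bertels, D. Robben, D. Vandermeulen, P. Suetens. Theoretical analysis and experimental validation of volume bias of soft Dice optimized segmentation maps in the context of inherent uncertainty. *Medical Image Analysis* 67, 2021.

[6] F. Isensee et al. nnU-Net: a self-configuring method for deep learning-based biomedical image segmentation. *Nature Methods* 18, 2021.

[7] Image-dependent calibration maps for compound segmentation losses. arXiv:2612.31541, 2026.

[8] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[9] B. Merriman, J. Bence, S. Osher. Motion of multiple junctions: a level set approach. *J. Comput. Phys.* 112, 1994.

[10] L. C. Evans. Convergence of an algorithm for mean curvature motion. *Indiana Univ. Math. J.* 42, 1993.

[11] G. Barles, C. Georgelin. A simple proof of convergence for an approximation scheme for computing motions by mean curvature. *SIAM J. Numer. Anal.* 32, 1995.

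[12] H. Ishii, G. Pires, P. Souganidis. Threshold dynamics type approximation schemes for propagating fronts. *J. Math. Soc. Japan* 51, 1999.

[13] D. Swartz, N. K. Yip. Convergence of diffusion generated motion to motion by mean curvature. *Comm. PDE* 42, 2017.

[14] S. Ruuth, B. Wetton. A simple scheme for volume-preserving motion by mean curvature. *J. Sci. Comput.* 19, 2003.

[15] T. Laux, D. Swartz. Convergence of thresholding schemes incorporating bulk effects. *Interfaces Free Bound.* 19, 2017.

[16] S. Esedoḡlu, F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* 68, 2015.

[17] B. Chow, R. Gulliver. Aleksandrov reflection and nonlinear evolution equations, I. *Calc. Var. PDE* 4, 1996.

[18] I. Kim, D. Kwon. On mean curvature flow with forcing. *Comm. PDE* 45, 2020.

[19] P. Hess, P. Poláčik. Symmetry and convergence properties for non-negative solutions of nonautonomous reaction–diffusion problems. *Proc. Roy. Soc. Edinburgh A* 124, 1994.

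[20] M. Morini, M. Ponsiglione, E. Spadaro. Long time behavior of discrete volume preserving mean curvature flows. *J. Reine Angew. Math.* 784, 2022.

[21] V. Roussier. Stability of radially symmetric travelling waves in reaction–diffusion equations. *Ann. Inst. H. Poincaré C* 21, 2004.

[22] L. Bungert, T. Laux, K. Stinson. A mean curvature flow arising in adversarial training. *J. Math. Pures Appl.* 192, 2024.

[23] E. Lieb, M. Loss. *Analysis*, 2nd ed., Theorem 3.7. AMS, 2001.

[24] *NIST Digital Library of Mathematical Functions*, §10.37 and §10.40.

---

# Supplementary Material

## A. Proofs

Throughout, $h=a^2$, $\kappa=a\sqrt{2\pi}$ and $m_k=m_{E_k}$.

### A.1. Expansions for smooth structures

**Lemma 1.** *As $a\to0$, uniformly over compact smooth families of smooth structures,*
$$m_E=\Phi(-d/a)+O(a)\quad\text{on }\mathbb R^n,\tag{A1}$$
$$\kappa\big(\tfrac12-m_E\big)=d+\tfrac h2H+O\big(h^2+|d|^3/h\big)\quad\text{where }|d|\le a,\tag{A2}$$
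$$\int_E(1-m_E)=\frac{aP(E)}{\sqrt{2\pi}}+O(a^3),\tag{A3}$$
$$\{m_E>\tfrac12-\beta/\kappa\}=\{d<\beta-\tfrac h2H+O(h^2)\}\quad\text{if }\beta=O(h).\tag{A4}$$

*Proof.* Near a boundary point, write $E=\{y_n<-f(y')\}$ with $f$ smooth and compactly supported, $f(0)=0$, $\nabla f(0)=0$ and $\Delta f(0)=H$. Let $Z$ be standard normal in $\mathbb R^{n-1}$. In a fixed neighborhood of the boundary,
$$m_E(0,d)=\mathbb E\,\Phi\Big(-\frac{d+f(aZ)}a\Big)+O(e^{-c/h}).$$
The bound $|f(aZ)|\le Ch|Z|^2$ gives (A1), which is immediate outside this neighborhood. For (A2), use $\Phi(-s)=\frac12-s/\sqrt{2\pi}+O(|s|^3)$ and $\mathbb Ef(aZ)=\frac h2H+O(h^2)$.

Since $\partial_aG_a=a\Delta G_a$, the divergence theorem gives
$$\frac{d}{da}\int_E(1-m_E)=a\int_{\partial E}\int_{\partial E}G_a(x-y)\,\nu(x)\cdot\nu(y).$$
The inner integral is $\kappa^{-1}\mathbb Ee^{-f(aZ)^2/(2h)}+O(e^{-c/h})=\kappa^{-1}(1+O(h))$. Integration in $a$ proves (A3).

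By (A1), the set in (A4) differs from $E$ only where $d=O(h)$, and there (A2) applies. ∎

### A.2. Proof of Theorem 1

The proof has four parts. Part 1 proves (a). Parts 2 and 3 estimate the errors in the boundary and in the threshold, and Part 4 combines them.

**Part 1, one round.** By (1),
$$F_E(\tfrac12)=-\int_E(1-m_E)+\int_{E\triangle\{m_E>1/2\}}|m_E-\tfrac12|.$$
The last integral is over a layer of width $O(h)$, on which the integrand is $O(a)$. Thus $F_E(\frac12)=-aP(E)/\sqrt{2\pi}+O(a^3)$.

Since $|F_E'|\ge|E|$, it follows that $\theta_E=\frac12+O(a)$. By (A4), $F_E'=-2|E|+O(h)$ between $\theta_E$ and $\frac12$. Consequently,
$$\kappa\big(\tfrac12-\theta_E\big)=\frac h2\,\frac{P(E)}{|E|}+O(h^2).\tag{A5}$$
Together with (A4), this proves (a).

**Part 2, barriers.** Let $\bar E_k=E(kh)$, with signed distance $d_k$, velocity $V_k$ and threshold $\bar\theta_k=\theta_{\bar E_k}$. Near the boundary, $d_{k+1}=d_k-hV_k+O(h^2)$. Put $\delta_k=\kappa(\bar\theta_k-\theta_k)$, and define $\epsilon_0^\pm=0$ and
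$$\epsilon_{k+1}^\pm=\epsilon_k^\pm+\delta_k\pm C_0h(\epsilon_k+h),\qquad\epsilon_k=\max(|\epsilon_k^+|,|\epsilon_k^-|).\tag{A6}$$

For small $|\epsilon|$, the set $\{d_k<\epsilon\}$ has signed distance $d_k-\epsilon$ and curvature $H+O(|\epsilon|)$. If $|\delta_k|\le h$, then by (A4) and (A5), blurring this set and thresholding at $\theta_k$ gives
$$\{d_{k+1}<\epsilon+\delta_k+O(h|\epsilon|+h^2)\}.$$
Blurring and thresholding at a common level preserve inclusions. For a suitable $C_0$ depending only on the flow, the inclusions
$$\{d_k<\epsilon_k^-\}\subset E_k\subset\{d_k<\epsilon_k^+\}$$
therefore pass from $k$ to $k+1$ whenever $\epsilon_k$ is small and $|\delta_k|\le h$.

**Part 3, the threshold.** Suppose that the inclusions hold at step $k$, with $\epsilon_k\le Mh$. Constants in $O_M$ may depend on $M$, whereas those in $O$ do not. Let
$$w=I_{E_k}-I_{\bar E_k},\qquad N_k=\int w\,d_k,\qquad g=\kappa\,G_a*w,\qquad\psi=\kappa(\bar\theta_k-m_{\bar E_k}).$$
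Then $N_k=O_M(h^2)$ and $E_{k+1}=\{\psi<g+\delta_k\}$.

The integral of $G_a$ over a parallel surface is $O(1/a)$, so $g=O(\epsilon_k)$ everywhere. If $x$ and $y$ are within $O_M(h)$ of $\partial\bar E_k$, then $(x-y)\cdot\nu(x)=O_M(h+|x-y|^2)$. Differentiating $G_a$ shows that $\partial_\nu g=O_M(h)$ in such a layer. Hence $g$ is constant along each normal segment of the layer, up to $O_M(h^2)$.

By (A1), $\psi=O_M(h)$ only in such a layer. There, with the normal coordinate $z=d_k-hV_k$, (A2) and (A5) give
$$\psi=z+O_M(h^2),\qquad d_{k+1}=z+O(h^2).$$

Let $A=\{\psi<0\}$. Subtracting $F_{\bar E_k}(\bar\theta_k)=0$ from $F_{E_k}(\bar\theta_k)$, and using $\int_Ag=\kappa\int w\,m_A$, yields the exact identity
$$\kappa F_{E_k}(\bar\theta_k)=-\int w\,\kappa(\bar\theta_k-m_A)+\int_{A\triangle\{\psi<g\}}|g-\psi|.$$
The set $A$ differs from $\bar E_k$ in a layer of width $O(h)$. Thus, on the support of $w$,
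$$\kappa(\bar\theta_k-m_A)=\psi+O(h)=d_k+O(h)+O_M(h^2).$$
The last integral in the identity is computed along the normals, with Jacobian $1+O_M(h)$. The result is
$$\kappa F_{E_k}(\bar\theta_k)=-N_k+\frac12\int_{\partial\bar E_k}g^2+O(h\epsilon_k)+O_M(h^3).$$

The right side is $O_M(h^2)$. Since $|F_{E_k}'|\ge|E_k|$, it follows that $\delta_k=O_M(h^2)$. In particular, $|\delta_k|\le h$ for small $h$. It also follows that $E_{k+1}=\{z<g+O_M(h^2)\}$, and integration along the normals gives
$$N_{k+1}=\frac12\int_{\partial\bar E_k}g^2+O_M(h^3).$$
Finally, $F_{E_k}'=-2|\bar E_k|+O_M(h)$ between the two thresholds. Therefore
$$\delta_k=\frac{N_k-N_{k+1}}{2|\bar E_k|}+O(h\epsilon_k)+O_M(h^3).\tag{A7}$$

**Part 4, summation.** Suppose that $\epsilon_j\le Mh$ for $j\le k$, where $(k+1)h\le T$. Since $|\bar E_{j+1}|-|\bar E_j|=O(h)$, summation by parts shows that the first terms in (A7) have partial sums $O_M(h^2)$. By (A6), for all $l\le k$,
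$$\epsilon_{l+1}\le Ch\sum_{j\le l}\epsilon_j+Ch+C_Mh^2,$$
with $C$ independent of $M$. Choose $M=(C+1)e^{CT}$, and then $h$ so small that $C_Mh\le1$. The discrete Gronwall inequality gives $\epsilon_{k+1}\le Mh$, and (b) follows by induction. ∎

### A.3. Proof of Theorem 2

By scaling, take $a=1$, and write $G=G_1$. Fix $b$ with $E_0\subset B_b$. Parts 1–3 show that the generations grow without bound and have Lipschitz radial functions. Parts 4–6 determine those functions.

**Part 1, monotonicity.** Since $\hat G>0$, the formula $\|u\|_G^2=\int u\,(G*u)$ defines a Hilbertian norm on $L^2$. Let
$$J(E)=\|I_E\|_G^2/|E|=\mathrm D_{m_E}(I_E).$$
Optimality gives $J(E_k)\le D_k$, and $2\int_{E_{k+1}}m_k=D_k(|E_k|+|E_{k+1}|)$. Hence
$$\|I_{E_{k+1}}-I_{E_k}\|_G^2=(J(E_k)-D_k)|E_k|+(J(E_{k+1})-D_k)|E_{k+1}|.$$
It follows that
$$J(E_k)\le D_k\le J(E_{k+1}),\qquad\|I_{E_{k+1}}-I_{E_k}\|_G^2\le(D_{k+1}-D_k)|E_{k+1}|.\tag{A8}$$

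No structure satisfies $E=\{m_E>\theta\}$ with $2\theta=J(E)$. Indeed, the field $x(m_E-\theta)_+$ is Lipschitz with compact support, so its divergence integrates to zero. Symmetrizing in $x$ and $y$ would then give
$$0=n\theta|E|+\int_Ex\cdot\nabla m_E=\frac12\int_E\int_E\big(n-|x-y|^2\big)G(x-y)\,dx\,dy.$$
The last kernel is $-\Delta G$, whose Fourier transform is positive away from the origin. The integral is therefore positive, a contradiction. By (A8), $D_k$ is strictly increasing.

**Part 2, reflection.** This part holds for arbitrary thresholds. For a unit vector $e$ and $s\in\mathbb R$, let $x^*$ be the reflection of $x$ in the plane $x\cdot e=s$. A function $u$ has property $\mathcal R(e,s)$ if $u(x)\le u(x^*)$ whenever $x\cdot e>s$. One has
$$(G*u)(x^*)-(G*u)(x)=\int_{y\cdot e>s}\big(G(x-y)-G(x^*-y)\big)\big(u(y^*)-u(y)\big)\,dy,\tag{A9}$$
and the first factor is positive when $x\cdot e>s$. The property is thus preserved by blurring, and it is clearly preserved by thresholding. Every $I_{E_k}$ therefore has it for all $e$ and all $s\ge b$.

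Applying this to the bisector of two points shows that
$$x\in E_k\ \text{ and }\ |x|^2-|y|^2\ge2b|x-y|\quad\Longrightarrow\quad y\in E_k.$$
Let $\rho_k=\sup_{E_k}|x|$. Since $|x-y|\le|x|+|y|$,
$$B_{\rho_k-2b}\subset E_k\subset\overline{B_{\rho_k}}.\tag{A10}$$

If $\rho_k\ge5b$, the same implication shows that $E_k$ is star-shaped, with a radial function $r_k\ge3b$ on the unit sphere. If $r\omega\in E_k$, $r'\omega'\notin E_k$ and $r>r'$, it gives
$$(r-r')(r+r')\le2b\big(r-r'+r'|\omega-\omega'|\big).$$
Consequently,
$$|r_k(\omega)-r_k(\omega')|\le2b|\omega-\omega'|.\tag{A11}$$

**Part 3, unbounded growth.** Suppose that $\rho_k$ is bounded along a subsequence. The thresholds increase to some $\theta>0$, so $\rho_{k+1}$ is bounded along it as well. All volumes are bounded below, because $\theta_0<\max m_k\le|E_k|$.

Pass to a further subsequence along which $I_{E_k}\rightharpoonup u\ne0$ in $L^2$. Then $m_k\to G*u$ uniformly. The level sets of $G*u$ are null, so $I_{E_{k+1}}\to I_E$ in $L^1$, where $E=\{G*u>\theta\}$. By (A8), $u=I_E$ and $J(E)=2\theta$, which contradicts Part 1. Hence $\rho_k\to\infty$.

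**Part 4, the threshold.** From now on $k$ is large. Let $R=R_k$ be the mean of $r_k$, and let $u_k=r_k-R$. The function $u_k$ has mean zero and is uniformly bounded and Lipschitz. The formulas
$$|E_k|=\frac1n\int r_k^n,\qquad P(E_k)=\int r_k^{n-1}\sqrt{1+|\nabla r_k|^2/r_k^2}$$
show that both quantities equal those of $B_R$, up to factors $1+O(R^{-2})$.

Slicing along lines gives $|E_k\setminus(E_k-y)|\le\int_{\partial E_k}(y\cdot\nu)_+$. Averaging against $G$ yields
$$1-J(E_k)\le\frac{P(E_k)}{\sqrt{2\pi}\,|E_k|}.$$
By the Riesz rearrangement inequality [23], balls maximize $J$ at given volume. By (A3) and scaling, $\sqrt{2\pi}(1-J(B_r))=n/r+O(r^{-3})$. The two bounds match, so
$$\sqrt{2\pi}\,\big(1-J(E_k)\big)=n/R_k+O(R_k^{-3}).$$
With $\beta_k=\sqrt{2\pi}(\frac12-\theta_k)>0$, (A8) now gives
$$\frac n{2R_{k+1}}-O(R_{k+1}^{-3})\le\beta_k\le\frac n{2R_k}+O(R_k^{-3}).\tag{A12}$$

**Part 5, the radius.** For $\omega,\omega'$ on the unit sphere, put
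$$q(p)=\Big(\frac p{2\pi}\Big)^{(n-1)/2}e^{-p|\omega-\omega'|^2/2},\qquad\xi=R|\omega-\omega'|,\qquad W=R^{n-1}e^{-\xi^2/4}.$$
Then $\int\xi^jW\,d\omega'=O(1)$ for each $j$, and Laplace's method gives $\int q(p)\,d\omega'=1+O(1/p)$. Define a symmetric kernel and an operator by
$$K_k(\omega,\omega')=q\big(r_k(\omega)r_k(\omega')\big),\qquad L_kf(\omega)=\int K_k(\omega,\omega')\big(f(\omega)-f(\omega')\big)\,d\omega'.$$
By (A11), $L_kr_k=O(1/R)$.

Let $x=r\omega$ with $|r-r_k(\omega)|\le C_1/R$, for a large fixed $C_1$. In polar coordinates,
$$\sqrt{2\pi}\,\big(m_k(x)-m_{B_r}(x)\big)=\int\int_r^{r_k(\omega')}e^{-(s-r)^2/2}\Big(\frac sr\Big)^{(n-1)/2}q(rs)\,ds\,d\omega'.$$
The numbers $r,s,r_k(\omega),r_k(\omega')$ are all $R+O(1)$. By (A11), they differ from each other by $O((1+\xi)/R)$. For $p=R^2+O(R)$, both $q(p)$ and $pq'(p)$ are $O(W)$, even after multiplication by a fixed power of $1+\xi$.

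It follows that the integrand and $q(r^2)$ are both $K_k+O(R^{-2}W)$. In particular, $\int K_k\,d\omega'=1+O(R^{-2})$, and the double integral equals
$$r_k(\omega)-r-L_kr_k(\omega)+O(R^{-3}).$$
By (A2) and scaling, $\sqrt{2\pi}(\frac12-m_{B_r}(x))=(n-1)/(2r)+O(R^{-3})$. Therefore
$$\sqrt{2\pi}\,\big(\tfrac12-m_k(r\omega)\big)=r-r_k+L_kr_k+\frac{n-1}{2r_k}+O(R^{-3}).$$

If $C_1$ is large enough, this expression crosses $\beta_k=O(1/R)$ within the permitted range of $r$. Since $E_{k+1}$ is star-shaped,
$$r_{k+1}=r_k-L_kr_k-\frac{n-1}{2r_k}+\beta_k+O(R^{-3}).$$
Thus $R_{k+1}-R=O(1/R)$, and (A12) gives $\beta_k=n/(2R)+O(R^{-3})$. Expanding $1/r_k$ yields, uniformly on the sphere,
$$r_{k+1}=R+\frac1{2R}+\Big(1+\frac{n-1}{2R^2}\Big)u_k-L_ku_k+O(R^{-3}).\tag{A13}$$

By symmetry of the kernel, $L_ku_k$ has mean zero. Taking means and squaring gives $R_{k+1}^2=R_k^2+1+O(R_k^{-2})$. Since $R_k\to\infty$,
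$$R_k^2=k+O(\log k).$$
The asymptotics of $1-D_k=2\beta_k/\sqrt{2\pi}$ follow.

**Part 6, the shape.** Let $Q$ be the Markov operator on the sphere with kernel proportional to $e^{R^2\omega\cdot\omega'}$. This kernel is $q(R^2)(1+O(R^{-2}))$, so it differs from $K_k$ by $O(W/R)$. Both kernels are symmetric. Hence, for any Lipschitz $f$,
$$\int f\,(L_k-1+Q)u_k=\frac12\iint(K_k-Q)\big(f(\omega)-f(\omega')\big)\big(u_k(\omega)-u_k(\omega')\big)=O\big(R^{-3}\operatorname{Lip}f\big).$$
If $f$ has mean zero, (A13) becomes
$$\int f\,u_{k+1}=\int f\,\Big(Q+\frac{n-1}{2R^2}\Big)u_k+O\big(k^{-3/2}\operatorname{Lip}f\big).\tag{A14}$$

By the Funk–Hecke formula, the eigenvalue of $Q$ on spherical harmonics of degree $l$ is a ratio of modified Bessel functions,
$$\mu_l=\mathcal I_{l+n/2-1}(R^2)/\mathcal I_{n/2-1}(R^2).$$
These numbers are positive and decrease in $l$, and for fixed $l$ they satisfy [24]
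$$\mu_l=1-\frac{l(l+n-2)}{2R^2}+O(R^{-4}).$$
The operator in (A14) is thus $1+O(R^{-4})$ on degree one. On higher degrees its norm is $1-(n+1)/(2R^2)+O(R^{-4})$, which is at most $1-1/k$ for large $k$.

Write $u_k(\omega)=x_k\cdot\omega+\tilde u_k(\omega)$, where $\tilde u_k$ contains the degrees $l\ge2$. The $x_k$ are bounded and the $\tilde u_k$ are uniformly Lipschitz. Testing (A14) with linear functions gives $x_{k+1}-x_k=O(k^{-3/2})$, so $x_k=x_*+O(k^{-1/2})$ for some $x_*$. Testing with $\tilde u_{k+1}$ gives
$$\|\tilde u_{k+1}\|_2^2\le(1-1/k)^2\|\tilde u_k\|_2^2+Ck^{-3/2}.$$
Multiplying by $k^2$ and summing yields $\|\tilde u_k\|_2^2=O(k^{-1/2})$. The Lipschitz bound on the $(n-1)$-dimensional sphere implies $\|\tilde u_k\|_\infty^{n+1}\le C\|\tilde u_k\|_2^2$. Altogether,
$$r_k(\omega)=\sqrt k+x_*\cdot\omega+O\big(k^{-1/(2n+2)}\big).$$
A ball of radius $r$ about $x_*$ has radial function $r+x_*\cdot\omega+O(1/r)$, so this is the stated description of $E_k$.

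Finally, if $E_0\subset\{x\cdot e\le s\}$, then every $I_{E_k}$ has $\mathcal R(e,s)$, so the barycenter of $E_k$ lies in the same half-space. The barycenters converge to $x_*$, which therefore belongs to the closed convex hull of $E_0$. ∎

### A.4. Proof of Theorem 3

Take $a=1$ and suppose that no generation is empty. The volumes are then bounded below, as in Part 3 of A.3. The bounds on the thresholds and (A10) give $|\rho_{k+1}-\rho_k|\le C$. Along any subsequence with $\rho_k\to\infty$, roundness about every fixed point follows from (A10). It remains to consider bounded subsequences.

**Part 1, moving planes.** Let $s_k(e)$ be the infimum of the $s$ such that $I_{E_k}$ has $\mathcal R(e,s')$ for all $s'>s$. It is nonincreasing in $k$, and it is at least the $e$-coordinate of the barycenter of $E_k$. If there is a bounded subsequence, it therefore has a finite limit $s(e)$.

Consider any bounded subsequence along which $I_{E_k}\rightharpoonup u$ and $\theta_k$ converges. Then $u\neq0$, $m_k\to g=G*u$ in $C^1$, and $u$ has $\mathcal R(e,s)$ almost everywhere for each $s\ge s(e)$.

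Suppose that $u$ is not symmetric about the plane $x\cdot e=s(e)$. For $s=s(e)$, (A9) and its derivative on the plane show that
$$\frac{g(x^*)-g(x)}{x\cdot e-s}=-2\int_0^1\partial_eg\big(x+t(x^*-x)\big)\,dt$$
is positive on the closed half-space $x\cdot e\ge s$. Fix a ball containing all $E_{k+1}$ in the subsequence. By compactness, there is a $\delta>0$ such that positivity on this ball persists for $|s-s(e)|\le\delta$, and with $m_k$ in place of $g$ for large $k$.

Thus $I_{E_{k+1}}$ has $\mathcal R(e,s)$ for these $s$. It also has the property for $s>s_k(e)$, and eventually $s_k(e)<s(e)+\delta$. Hence $s_{k+1}(e)\le s(e)-\delta$, a contradiction.

**Part 2, the limit.** The function $u$ is therefore symmetric about each plane $x\cdot e=s(e)$. If $x_*$ is its barycenter, then $s(e)=x_*\cdot e$ for all $e$. So $x_*$ does not depend on the subsequence, and $u$ is radial about $x_*$.

For $s>s(e)$, $u$ has $\mathcal R(e,s)$ without being symmetric about that plane. By (A9), $g$ is strictly decreasing in $|x-x_*|$. The sets $E_{k+1}$ are then squeezed between balls about $x_*$ whose radii have a common limit. This limit is positive because the volumes are bounded below.

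Every subsequence thus has a further subsequence that becomes round about $x_*$, which proves the theorem. ∎

### A.5. Proof of Theorem 4

The minimizers are described first. Then (a) is proved, applied to balls, and combined with Theorem 3.

**Part 1, minimizers.** Let $m=m_E$. Under weak-$*$ convergence, $\int cm$ is continuous, while $\|c\|_1$ and $\mathrm{CE}_m(c)$ are lower semicontinuous. A minimizer therefore exists. Its cross-entropy is finite, so it is integrable and $0<c<1$ almost everywhere. Varying $c$ gives the stationarity equation (compare [7])
$$(2m-D)\,c(1-c)=\tau(c-m),\qquad D=\mathrm D_m(c),\qquad\tau=\eta\big(\|c\|_1+|E|\big).\tag{A15}$$
Since $m$ minimizes cross-entropy, also
$$D\ge\mathrm D_m(m)=|E|^{-1}\int m^2.\tag{A16}$$
Call any solution of (A15) and (A16) *admissible*. Only admissibility is used below.

For given $m,D,\tau$, the first equation in (A15) has exactly one root in $(0,1)$. It exceeds $1/2$ exactly when $m$ exceeds
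$$\theta=\frac12-\frac{1-D}{2(1+2\tau)}.\tag{A17}$$
Moreover, $c-m$ has the sign of $2m-D$, which implies
$$c\le2m/D,\qquad1-c\le2(1-m).\tag{A18}$$
The root tends to $m$ as $\tau\to\infty$. For $m\ne D/2$, it tends to the indicator of $m>D/2$ as $\tau\to0$.

The equation defining $c_\tau$ shows that
$$\gamma(\tau)=\frac{1+\tau j(\tau)}{1+2\tau},\qquad j(\tau)=\sqrt{2\pi}\int_{-\infty}^0\frac{\Phi-c_\tau}{1-c_\tau}\,dz.$$
As $\tau$ grows, $c_\tau$ increases from $0$ to $\Phi$, so $j$ decreases from $1$ to $0$. Hence $\gamma$ is continuous on $[0,\infty]$ and decreases strictly from $1$ to $0$.

**Part 2, one round.** Let $E$ be smooth and $a\to0$. The Gaussian tail bound gives $m(1-m)\le Ce^{-d^2/(4h)}$, so $D=1-O(a)$ by (A16). Next,
$$\big(\|c\|_1+|E|\big)(1-D)=\int\big[c(1-m)+m(1-c)\big].$$
The integrand is at least $|c-m|$, and by (A18) it is at most $Cm(1-m)$. Thus $\|c\|_1=|E|+O(a)$.

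Pass to any subsequence along which $\tau$ converges in $[0,\infty]$, and use normal coordinates with $d=-az$. By (A1), dominated convergence and the symmetry $z\mapsto-z$ of the limit, the integral equals
$$2aP(E)\int_{-\infty}^0\big[\Phi+c_\tau(1-2\Phi)\big]\,dz+o(a).$$
Since $\int_{-\infty}^0\Phi=1/\sqrt{2\pi}$ and $\tau=2\eta|E|(1+O(a))$, (A17) gives
$$\kappa\big(\tfrac12-\theta\big)=\frac h2\,\gamma(2\eta|E|)\,\frac{P(E)}{|E|}+o(h).$$
The subsequence was arbitrary, so the error is uniform in $\eta$. Now (A4) proves (a).

**Part 3, balls.** By scaling, take $a=1$. Let $R_\eta$ be the radius of a ball of volume $v_n/\eta$, and suppose that an admissible solution turns $B_R$ into $B_{R'}$. By Part 2,
$$R'-R=\frac{n\gamma(2\eta|B_R|)-(n-1)+o(1)}{2R}\qquad\text{as }R\to\infty,$$
uniformly in $\eta$.

Suppose instead that $R$ stays in a compact subset of $(0,\infty)$ and $\eta\to0$. By (A16) and (A18), $D$ is bounded below and $\tau\to0$. Every limit then satisfies $D=\mathrm D_m(I_{\{m>D/2\}})$, that is, $F_{B_R}(D/2)=0$. Hence $R'$ approaches the radius produced by soft-Dice alone. That radius exceeds $R$, by (A8), the absence of fixed points, and the fact that $J(B_R)$ is strictly increasing in $R$. The last fact follows from Plancherel's theorem and scaling.

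Consequently, for any fixed $\varepsilon'\in(0,1)$ and all small $\eta$, every ball of volume at least $\varepsilon$ satisfies
$$R'>R\ \text{ if }R\le(1-\varepsilon')R_\eta,\qquad R'<R\ \text{ if }R\ge(1+\varepsilon')R_\eta,\qquad|R'-R|\le C,\tag{A19}$$
with $C$ independent of $\eta$.

**Part 4, general structures.** Since $\tau\ge\eta\varepsilon$, the thresholds (A17) lie in a compact subinterval of $(0,1)$. When $\rho_k$ is large, (A10) and (A17) give $\frac12-\theta_k=O(\rho_k^{-n})$. Applying (A4) to the enclosing ball then shows that $\rho_{k+1}<\rho_k$. Together with $\rho_{k+1}\le\rho_k+C$, this proves that the generations are bounded. By Theorem 3, they become round.

Let $\Lambda\subset(0,\infty)$ be the compact set of limit points of their radii. By (A16), (A18) and dominated convergence, admissibility passes to the limit. Every $R'\in\Lambda$ is therefore produced from some $R\in\Lambda$ by an admissible solution.

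For $R'=\min\Lambda$ one has $R'\le R$, so (A19) gives $R'\ge(1-\varepsilon')R_\eta-C$. In the same way, $\max\Lambda\le(1+\varepsilon')R_\eta+C$. Since $R_\eta\to\infty$ as $\eta\to0$, choosing first $\varepsilon'$ and then $\eta_0$ small enough proves (b). ∎
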